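# EXACT EXPRESSIVITY OF DEEP SUBMODULAR FUNCTIONS: LAMINAR MATROIDS AND EXPTIME-COMPLETE RECOGNITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep Submodular Functions (DSFs) are the set functions computed by networks with nonnegative weights and concave nondecreasing activations. They are known to include the rank of every laminar matroid and to omit the rank of every matroid with an $M(K_4)$ minor. We close the gap between these statements: a matroid rank function is a DSF if and only if the matroid is laminar. One linear inequality in five sets certifies every exclusion. It also keeps each non-laminar rank at additive distance at least $1/17$ from all DSFs, even with a signed modular tail. The known clique-overcount inequality for $K_4$ extends to an exactly determined class of set systems and holds in an unconditional form. Finally, we settle the complexity of representability beyond matroids. Deciding whether a monotone submodular function is a DSF is EXPTIME-complete when all $2^n$ values are given as input. Hence, without any complexity assumption, no polynomial-time test and no finite list of inequality templates characterizes DSFs.

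## 1 INTRODUCTION

Submodular objectives are widely used to choose summaries and training subsets (Lin & Bilmes, 2011; Wei et al., 2015). When such an objective is learned, the parametric family determines which patterns of redundancy can be recovered.

Deep Submodular Functions (Dolhansky & Bilmes, 2016; Bilmes & Bai, 2017) are a standard family for this purpose. Bilmes & Bai (2017) showed that they represent laminar matroid ranks but not the rank of the graphic matroid $M(K_4)$. Anonymous (2027, Theorem 3.5 and Corollary 3.6) derived this exclusion from an overcount inequality for pair-additive DSFs, and extended it to all matroids with an $M(K_4)$ minor. These results give necessary conditions for representability. They leave open which matroids are representable, and whether further obstructions of the same kind could describe the whole class.

We answer both questions, with no restriction on depth, width, or smoothness.

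First, we find all set systems that satisfy an overcount inequality (Theorem 3.1). The criterion is a Hall-type counting condition, which the four triangles of $K_4$ meet. Explicit correction terms remove the additivity hypothesis.

Second, we classify the representable matroids: they are exactly the laminar ones (Theorem 3.3). The minimal obstructions form an infinite family that begins with the five-element matroid $M(K_4-e)$. None of them has an $M(K_4)$ minor, so the earlier criterion detects none of them. A single new inequality detects them all.

Finally, we show that no comparable description exists for general set functions. Submodularity can be checked in time polynomial in the table of values, and so can DSF representability of a matroid rank. For arbitrary tables, DSF representability is EXPTIME-complete (Theorem 4.1).

## 2 PRELIMINARIES

### 2.1 DSFS AND TRUNCATIONS

Let $V$ be a set of $n$ elements. We write $\mathrm{MonSub}(V)$ for the monotone submodular functions $f:2^V\to\mathbb R$ with $f(\emptyset)=0$. Modular functions are also taken to vanish at $\emptyset$. We abbreviate $A\cup\{e\}$ to $A+e$ and $\max(x,0)$ to $x_+$.

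**Definition 2.1** (Deep Submodular Function). Consider a finite layered network with inputs $\mathbf 1[e\in A]$, $e\in V$. Each node applies a concave nondecreasing map $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$ to a nonnegative combination of the previous layer. A *DSF* is a nonnegative combination of the last layer plus a nonnegative modular function. The class of all DSFs on $V$ is $\mathrm{DSF}(V)\subseteq\mathrm{MonSub}(V)$.

This is the class of cube traces studied by Anonymous (2027). All our inductions use the following standard reduction (Section A).

**Lemma 2.2** (Truncation form). *$\mathrm{DSF}(V)$ is the smallest class that contains the nonnegative modular functions and is closed under sums and under truncations $h\mapsto\min(h,c)$, $c\ge0$.*

### 2.2 DEFICITS AND LAMINAR MATROIDS

For a set function $f$ with $f(\emptyset)=0$, put
$$\rho_f(S)=\sum_{e\in S}f(\{e\})-f(S),$$
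$$I_f(X;Y\mid Z)=f(X\cup Z)+f(Y\cup Z)-f(X\cup Y\cup Z)-f(Z),$$
and $I_f(X;Y)=I_f(X;Y\mid\emptyset)$. The deficit $\rho_f$ is called surplus by Bilmes & Bai (2017).

A matroid is *laminar* if its independent sets are defined by capacity constraints on a family of pairwise nested or disjoint sets. For $r\ge3$, let $Y_r$ be the parallel connection of two $r$-element circuits, truncated to rank $r$. It has $2r-1$ elements, and $Y_3=M(K_4-e)$.

**Theorem 2.3** (Fife & Oxley, 2017, Theorems 1.1, 1.2 and 1.5). *The following are equivalent for a matroid $M$.*

1. *$M$ is laminar.*
2. *The closures of any two intersecting circuits are nested.*
3. *$M$ has no minor $Y_r$ with $r\ge3$.*
4. *$M$ is obtained from the empty matroid by adding coloops, truncating, and taking direct sums.*

## 3 EXPRESSIVITY BOUNDARIES

Both inequalities in this section are proved by the same alternative. If a truncation reaches one of a few designated sets, that set attains the maximum value, and submodularity alone gives the inequality. Otherwise the truncation can only increase the slack.

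### 3.1 A SHARP OVERCOUNT INEQUALITY

**Theorem 3.1** (Overcount criterion). *Let $k\ge1$, and let $\mathcal T$ be a nonempty family of subsets of $V$, each with more than $k$ elements. The following are equivalent.*

(a) *Every nonempty $\mathcal S\subseteq\mathcal T$ satisfies $\sum_{T\in\mathcal S}(|T|-k)\le|\bigcup\mathcal S|-k$.*

(b) *Every $f\in\mathrm{DSF}(V)$ satisfies*
$$\sum_{T\in\mathcal T}\rho_f(T)\;\le\;\rho_f(V)+\sum_{T\in\mathcal T}\ \sum_{K\subseteq T,\ |K|=k}\rho_f(K).\tag{1}$$

(c) *Every $f\in\mathrm{DSF}(V)$ whose deficit vanishes on all $k$-element sets satisfies $\sum_{T\in\mathcal T}\rho_f(T)\le\rho_f(V)$.*

One, two, three, and four triangles of $K_4$ cover $3,5,6,6$ edges, respectively. Thus (a) holds with $k=2$, and (c) is then the inequality of Anonymous (2027, Theorem 3.5). Our proof uses Hall's theorem to charge the deficits to disjoint sets of elements (Section B).

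### 3.2 A CROSSING INEQUALITY AND THE MATROID CLASSIFICATION

The next inequality limits how far one set $P$ can take part in two dependencies when neither spans the other.

**Theorem 3.2** (Crossing inequality). *Let $P,A_1,B_1,A_2,B_2\subseteq V$ be arbitrary. Put $S_i=P\cup A_i\cup B_i$ and $W=A_1\cup B_1\cup A_2\cup B_2$. Every $f\in\mathrm{DSF}(V)$ satisfies*
$$I_f(P;A_1\mid B_1)+I_f(P;A_2\mid B_2)\;\le\;I_f(P;W)+I_f(A_1;S_2)+I_f(A_2;S_1).\tag{2}$$

On matroids, this necessary condition is also sufficient.

**Theorem 3.3** (Representable matroids). *For a matroid $M$ on $V$ with rank function $r_M$, the following are equivalent.*

(a) *$r_M\in\mathrm{DSF}(V)$.*

(b) *$r_M+m\in\mathrm{DSF}(V)$ for some modular $m$ with weights of arbitrary sign.*

(c) *$r_M$ satisfies (2) for all choices of the five sets.*

(d) *$M$ is laminar.*

(e) *$M$ has no minor $Y_r$ with $r\ge3$.*

*If $M$ is not laminar, then every DSF $F$ and every modular $m$ satisfy*
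$$\max_{A\subseteq V}|F(A)-r_M(A)-m(A)|\ge 1/17 .$$

Two intersecting circuits with incomparable closures violate (2) by at least one, whatever their sizes. This gives a gap independent of $n$ and of the rank (Section C). We do not claim that the constant is optimal.

**Corollary 3.4** (Graphic matroids). *The graphic rank function of a simple graph is a DSF if and only if no edge lies on two cycles.*

Since $M(K_4)$ has $Y_3$ as a minor, Theorem 3.3 contains the minor obstruction of Anonymous (2027). In the other direction, no $Y_r$ has an $M(K_4)$ minor, because $Y_r$ has an odd number of elements and all its proper minors are laminar.

## 4 COMPLEXITY OF EXACT RECOGNITION

Theorem 3.3 decides representability of a matroid rank by checking $2^{5n}$ inequalities, which is polynomial in the size of its table. We now consider arbitrary tables.

### 4.1 EXPTIME-COMPLETENESS

An instance of *DSF recognition* lists all $2^n$ values of a function $f:2^V\to\mathbb Q$ in binary, and asks whether $f\in\mathrm{DSF}(V)$. Let $L\ge2^n$ be the input length.

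**Theorem 4.1** (Recognition). *DSF recognition is EXPTIME-complete under polynomial-time many-one reductions. It remains so for inputs in $\mathrm{MonSub}(V)$.*

An *inequality template* is a Boolean combination of rational linear inequalities in values $f(E)$, where each $E$ is a Boolean expression in finitely many set variables. A function obeys the template if it holds under every substitution of subsets of $V$. Inequality (2) is an example.

**Corollary 4.2** (No efficient characterization).

1. *For some $\varepsilon>0$, no algorithm solves DSF recognition in time $O(2^{L^\varepsilon})$.*
2. *No finite list of inequality templates characterizes DSFs on all ground sets.*
3. *If every non-DSF table has a certificate of non-representability that can be verified in time polynomial in $L$, then $\mathrm{NP}=\mathrm{EXPTIME}$.*

The first two statements are unconditional.

### 4.2 CONE SYSTEMS

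Hardness comes from the alternation of sums and truncations. A sum forms a conic hull, while a truncation can impose a constraint on each summand separately. The following problem isolates this alternation.

**Definition 4.3** (Cone system). A *cone system* has variables $y\in\mathbb R_+^m$, divided into three classes, and a list of tests $S_1,\dots,S_T\subseteq\mathbb R_+^m$. The variables in any one test belong to different classes. There are two kinds of test:

- an *addition test* $y_k=\sum_{i\in J}y_i$, where $|J|\in\{1,2\}$;
- a *splitting test* $y_i\in\{0,2y_j\}$.

Put $K_0=\mathbb R_+^m$, and let $K_t$ be the set of finite sums of vectors in $K_{t-1}\cap S_t$. The system also specifies a rational target $\bar y\ge0$ with $\|\bar y\|_1=1$ that satisfies all addition tests. For each splitting test $S_t$, we require that $y_i\le2y_j$ hold on $K_{t-1}$ and at $\bar y$. The system is *feasible* if $\bar y\in K_T$.

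**Proposition 4.4** (Hardness of cone systems). *Every language in EXPTIME reduces in polynomial time to feasibility of cone systems.*

A constant number of tests composes a convex relation of fixed dimension with itself, so polynomially many tests describe exponentially many machine steps. We encode tape contents by points on a parabola. Every configuration is then an extreme point, and taking convex hulls introduces no false transitions (Section E).

**Proposition 4.5** (From cone systems to tables). *Given a cone system, one can compute in polynomial time the table of a function $f$ on $O(\log(m+T))$ elements such that $f$ is a DSF if and only if the system is feasible.*

Each variable becomes the marginal value of a marker element at one subset of a small block. A few table entries per test force every representing network to perform that test. Further entries force the necessary order among the tests (Section F).

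## 5 RELATED WORK

**Deep submodular function classes.** Bilmes & Bai (2017) proved the implication (d)$\Rightarrow$(a) of Theorem 3.3. They also introduced the method of propagating additivity constraints backward through a network, which Lemma F.2 follows. Anonymous (2027) introduced the overcount inequality and its proof by induction over the network. That paper also treats smooth extensions and exact maximization, which we do not address. Bhatt et al. (2024) and Hosseini et al. (2024) study extensions of the DSF architecture. Bakaev et al. (2025) give obstructions for the closely related monotone ReLU networks on $\mathbb R^n$ and ask for a characterization. Our results concern values on the Boolean cube.

**Matroid classes and rank inequalities.** The combinatorial descriptions of laminar matroids are due to Fife & Oxley (2017). Our classification shows that real weights and overlapping summands produce no further matroids. Inequality (2) plays a role like that of Ingleton's inequality for linear representability (Ingleton, 1971), and (1) resembles Mason's nullity criterion for strict gammoids (Mason, 1972). In contrast with Theorem 4.1, coverage functions can be recognized from their tables in polynomial time by Möbius inversion (Chakrabarty & Huang, 2012).

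**Tools for the reduction.** We use sequential convexification (Balas et al., 1993), repeated squaring with one copy of a relation (Stockmeyer & Meyer, 1973), and Cantor-set encodings of tapes (Siegelmann & Sontag, 1995). The polygon inside the parabola is built by folding, as in Ben-Tal & Nemirovski (2001) and Kaibel & Pashkovich (2011). The closest hardness result known to us is the EXPTIME-completeness of iterating max-plus programs (Balaji et al., 2019). Our proof does not rely on it.

## 6 CONCLUSION

Among matroid ranks, DSFs represent exactly the laminar ones, and one five-set inequality accounts for every failure. The clique-overcount obstruction belongs to a larger family governed by a counting condition. For general submodular functions, no finite list of such templates is complete, because representability is EXPTIME-complete even when the entire function is given.

## A TRUNCATION FORM

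*Proof of Lemma 2.2.* Sums and truncations of DSFs are DSFs, since identity activations can align depths and carry the modular tail.

Conversely, let $\mathcal C$ be the class generated from nonnegative modular functions by sums and truncations. It is closed under nonnegative scaling, because $a\min(h,c)=\min(ah,ac)$. Suppose $h\in\mathcal C$ takes the values $0=t_0<\dots<t_r$, and let $\varphi$ be an activation. Put
$$s_i=\frac{\varphi(t_i)-\varphi(t_{i-1})}{t_i-t_{i-1}}\quad(1\le i\le r),\qquad s_{r+1}=0 .$$
Then $s_1\ge\dots\ge s_{r+1}$, and
$$\varphi\circ h=\sum_{i=1}^r(s_i-s_{i+1})\min(h,t_i)\in\mathcal C .$$
Induction over the layers completes the proof. □

## B PROOF OF THE OVERCOUNT CRITERION

*Proof of Theorem 3.1.* Clearly (b) implies (c).

Assume (c), fix a nonempty $\mathcal S\subseteq\mathcal T$, and put $U=\bigcup\mathcal S$. The DSF $f(A)=\min(|A\cap U|,k)$ has deficit $\rho_f(A)=(|A\cap U|-k)_+$, which vanishes on $k$-element sets. Applying (c) and dropping the nonnegative terms outside $\mathcal S$ gives (a).

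Assume (a). For $f\in\mathrm{MonSub}(V)$, the deficit is nonnegative and nondecreasing under inclusion. Restrictions of DSFs are DSFs, so we may assume $V=\bigcup\mathcal T$.

We first prove (1) for every $f\in\mathrm{MonSub}(V)$ that has $f(T_0)=f(V)$ for some $T_0\in\mathcal T$. For $\mathcal S\subseteq\mathcal T\setminus\{T_0\}$, condition (a) applied to $\mathcal S\cup\{T_0\}$ gives
$$\sum_{T\in\mathcal S}(|T|-k)\le\Big|\bigcup\mathcal S\setminus T_0\Big| .$$
By Hall's theorem, there are pairwise disjoint sets $R_T\subseteq T\setminus T_0$ with $|R_T|=|T|-k$, one for each $T\ne T_0$. Monotonicity and the choice of $T_0$ give
$$\rho_f(T)\le\rho_f(T\setminus R_T)+\sum_{e\in R_T}f(\{e\}),\qquad \rho_f(T_0)=\rho_f(V)-\sum_{e\notin T_0}f(\{e\}).$$
Each $T\setminus R_T$ has $k$ elements, so summing proves (1).

Now induct using Lemma 2.2. Modular functions have zero deficit, and (1) is linear in $f$. Let $f=\min(h,c)$, where $h$ satisfies (1). By the preceding paragraph, we may assume $f(T)<f(V)\le c$ for all $T\in\mathcal T$. Then $f=h$ on all subsets of members of $\mathcal T$, including all singletons. The only term of (1) that can change is the deficit of $V$, and $\rho_f(V)\ge\rho_h(V)$. □

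## C CROSSING INEQUALITY AND MATROID CLASSIFICATION

### C.1 PROOF OF THEOREM 3.2

*Proof.* For $f\in\mathrm{MonSub}(V)$, the gain $f(X\cup Z)-f(Z)$ is nonnegative and nonincreasing in $Z$. Hence
$$0\le I_f(X;Y\mid Z)\le I_f(X;U)\le f(X)\qquad\text{whenever }Y\cup Z\subseteq U.\tag{3}$$
Also, $I_f(X;Y\mid Z)$ is symmetric in $X$ and $Y$.

Call $f$ *saturated* if $f(S_1)=f(V)$ or $f(S_2)=f(V)$. Every saturated $f\in\mathrm{MonSub}(V)$ satisfies (2). Indeed, if $f(S_2)=f(V)$, then (3) gives
$$I_f(P;A_1\mid B_1)\le f(A_1)=I_f(A_1;S_2),\qquad I_f(P;A_2\mid B_2)\le I_f(P;W),$$
and the remaining term is nonnegative. The other case is symmetric.

Consider $f(A)=\mathbf 1[e\in A]$. If $e\in S_1\cup S_2$, then $f$ is saturated. Otherwise the left side of (2) is zero. By linearity, (2) holds for nonnegative modular functions and is preserved by sums.

Let $f=\min(h,c)$, where $h$ is a DSF satisfying (2). We may assume that $f$ is not saturated. Then $f(S_1),f(S_2)<c$, so $f=h$ on the subsets of $S_1$ and on the subsets of $S_2$. In particular, the left side of (2) is the same for $f$ and $h$.

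Each term on the right has the form
$$I_f(X;Y)=f(X)-\big(f(X\cup Y)-f(Y)\big),\qquad X\in\{P,A_1,A_2\}.$$
Here $f(X)=h(X)$, and truncation cannot increase the difference in parentheses. Thus $I_f(X;Y)\ge I_h(X;Y)$, and $f$ satisfies (2). Lemma 2.2 finishes the proof. □

### C.2 PROOFS OF THEOREM 3.3 AND COROLLARY 3.4

*Proof of Theorem 3.3.* Theorem 2.3 gives (d)$\Leftrightarrow$(e). Its fourth condition and Lemma 2.2 give (d)$\Rightarrow$(a). Statement (a) implies (b) trivially, and implies (c) by Theorem 3.2. It remains to show that (b) and (c) fail, with the stated gap, when $M$ is not laminar.

By Theorem 2.3, such an $M$ has intersecting circuits $C_1,C_2$ with incomparable closures. Choose
$$p\in C_1\cap C_2,\qquad a_1\in C_1\setminus\mathrm{cl}(C_2),\qquad a_2\in C_2\setminus\mathrm{cl}(C_1).$$
Put $P=\{p\}$, $A_i=\{a_i\}$, and $B_i=C_i\setminus\{p,a_i\}$, so that $S_i=C_i$. Write $r=r_M$. Since $C_i$ is a circuit,
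$$I_r(P;A_i\mid B_i)=2(|C_i|-1)-(|C_i|-1)-(|C_i|-2)=1 .$$
The choice of $a_1,a_2$ gives $I_r(A_1;S_2)=I_r(A_2;S_1)=0$. Moreover $I_r(P;W)\le1$.

Let $\Psi(f)$ be the left side of (2) minus the right side, for these five sets. We have shown that $\Psi(r)\ge1$, so (c) fails.

A modular $m$ has $I_m(X;Y\mid Z)=m((X\cap Y)\setminus Z)$. The first two arguments are disjoint in all five terms, so $\Psi(m)=0$. For every DSF $F$ we therefore have $\Psi(r+m-F)\ge1$. The functional $\Psi$ is a signed sum of $4+4+3+3+3=17$ function values. Hence some value of $r+m-F$ has magnitude at least $1/17$, and (b) fails. □

*Proof of Corollary 3.4.* If no two cycles share an edge, the second condition of Theorem 2.3 holds trivially. Otherwise the graph contains three internally disjoint paths with the same ends. As the graph is simple, at least two of them have an interior vertex. Joining each of these two to the third path gives two cycles that share an edge, each with a vertex missed by the other. The closure of a cycle consists of the edges with both ends on it, so the two closures are incomparable. □

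## D RECOGNITION IN EXPONENTIAL TIME

### D.1 AN EXACT LINEAR PROGRAM

**Lemma D.1.** *DSF recognition can be solved in time $2^{O(n2^n)}\,\mathrm{poly}(L)$.*

*Proof.* For $\mathcal Y\subseteq2^V$, let $\mathcal K(\mathcal Y)$ be the convex cone of functions $g:2^V\to\mathbb R$ that have a *witness*: a DSF $h$ with $h\ge g$ everywhere and $h=g$ on $\mathcal Y$. Thus $\mathcal K(2^V)=\mathrm{DSF}(V)$. Let $\mathcal B(\mathcal Y)$ be the subcone with a nonnegative modular witness. For $A\in\mathcal Y$, put
$$\mathcal K_A(\mathcal Y)=\{g\in\mathcal K(\mathcal Y\setminus\{A\}) : g(A)\ge0,\ \ g(A)\ge g(B)\text{ for all }B\subseteq V\}.$$
We claim that
$$\mathcal K(\mathcal Y)=\mathcal B(\mathcal Y)+\sum_{A\in\mathcal Y}\mathcal K_A(\mathcal Y).\tag{4}$$

If $g\in\mathcal K_A(\mathcal Y)$ has witness $h$ for $\mathcal Y\setminus\{A\}$, then $\min(h,g(A))$ is a witness for $\mathcal Y$. This proves the inclusion $\supseteq$.

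The right side of (4) is closed under sums and under lowering values outside $\mathcal Y$. For the reverse inclusion, it therefore suffices to show that it contains every DSF. It contains the nonnegative modular functions. Suppose it contains a DSF $h$, and let $g=\min(h,c)$. If $h\le c$ on $\mathcal Y$, then $g$ arises from $h$ by lowering values outside $\mathcal Y$. Otherwise $g(A)=c$ for some $A\in\mathcal Y$, and $g\in\mathcal K_A(\mathcal Y)$ with itself as witness. This proves (4).

Unroll (4) from $\mathcal Y=2^V$. The recursion tree has at most $3\,(2^n)!$ nodes. Each node contributes $O(2^n)$ variables and linear constraints, with coefficients in $\{0,\pm1\}$. Setting the root function equal to the input gives a linear feasibility problem, which can be solved in time polynomial in its size. □

### D.2 PROOFS OF THEOREM 4.1 AND COROLLARY 4.2

*Proof of Theorem 4.1.* Since $2^n\le L$, Lemma D.1 gives membership in EXPTIME. Propositions 4.4 and 4.5, proved below, give hardness. Membership of the resulting table in $\mathrm{MonSub}(V)$ can be checked in polynomial time. A table that fails this check is not a DSF, and the reduction can output the rank of $Y_3$ in its place. □

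*Proof of Corollary 4.2.* By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^\ell)$ on inputs of length $\ell$. It reduces to tables of length $O(\ell^a)$ for some constant $a$. The first statement follows with any positive $\varepsilon<1/a$.

A template with $k$ set variables has $2^{kn}\le L^k$ substitutions. A complete finite list would therefore give a polynomial-time algorithm, contradicting the first statement.

For the third statement, EXPTIME is closed under complement, so non-representability is also EXPTIME-complete. The assumed certificates would place it in NP. □

## E HARDNESS OF CONE SYSTEMS

### E.1 OPERATIONS ON POLYTOPES

We begin with a bounded version of the problem. A *cube system* is a list of tests $H_1,\dots,H_T$ on a vector $v$. Each test is either an equation $\langle a,v\rangle=0$, with a nonzero integer vector $a$ written in unary, or a *sign test* $|v_i|=1$. Let $Q_0$ be the cube $\{v:\|v\|_\infty\le1\}$, and put
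$$Q_t=\mathrm{conv}(Q_{t-1}\cap H_t).$$
The question is whether $0\in Q_T$. Every $Q_t$ is convex and centrally symmetric, so this is equivalent to $Q_T\ne\emptyset$.

For a subset $Z$ of the cube and a face $F$ of the cube,
$$\mathrm{conv}(Z)\cap F=\mathrm{conv}(Z\cap F).\tag{5}$$
Reserve a coordinate $v_0$, and let the last test be $|v_0|=1$. By symmetry and (5), the question becomes whether the earlier tests, run inside the face $v_0=1$, leave a nonempty polytope. Inside this face we may use affine equations.

Appending tests performs the following operations on the current polytope $Q$.

**(O1) Coordinates and linear constraints.** A coordinate not yet used is a free factor $[-1,1]$. A coordinate that will not be used again may be projected away, since this projection commutes with all later steps. An integer affine inequality $\ell(v)\ge0$ is imposed by the equation $\ell(v)=M(1+v')$. Here $v'$ is fresh, and the positive integer $M$ bounds $\ell$ on the cube.

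**(O2) Hulls of affine images.** Let $\tau_1,\dots,\tau_r$ be rational affine maps that send $Q$ into a cube $[-1,1]^d$. We can replace $Q$ by $\mathrm{conv}\bigcup_i\tau_i(Q)$. Take a fresh vector $v'$ and fresh coordinates $\sigma_1,\dots,\sigma_r$, and impose
$$\sum_i(1+\sigma_i)=2,\qquad\|v'-\tau_i(v)\|_\infty\le1-\sigma_i\quad(1\le i\le r).$$
Then apply a sign test to each $\sigma_i$. By (5), the result is the hull of the feasible points with all $\sigma_i=\pm1$. At such a point exactly one $\sigma_i$ equals $1$. Its constraint says $v'=\tau_i(v)$, and the others are vacuous. Project onto $v'$.

**(O3) Products.** We can replace $Q$ by $Q\times Q$. Apply (O2) with the maps $v\mapsto(v,0,1)$ and $v\mapsto(0,v,-1)$, and require the last coordinate to be zero. Since $Q$ is convex, this leaves $\frac12(Q\times Q)$. Rescale using (O2).

**(O4) Squaring.** If $Q$ is a relation $R\subseteq[-1,1]^d\times[-1,1]^d$, we can replace it by the composition $R\circ R$. Form $R\times R$, equate the two middle vectors, and project them away.

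When the dimensions and maps are fixed, each operation appends a constant number of tests with bounded coefficients.

### E.2 SIMULATING EXPONENTIAL TIME

**Lemma E.1.** *Deciding whether $0\in Q_T$ for a cube system is EXPTIME-hard.*

*Proof.* Fix a language in EXPTIME. After a block encoding of the input, it is decided by a fixed deterministic one-tape machine with alphabet $\{+,-\}$ and blank symbol $+$. The machine halts within $2^N$ steps, where $N$ is polynomial in the input length and at least the length of the encoded input. Let the head move at every step, and let halting states persist.

A configuration consists of a state and two half-tapes, both read outward from the head. The right half includes the scanned cell. During the first $2^N$ steps, both halves are blank beyond position $2^{N+1}$.

*Codes.* Put
$$\Omega=\{(s,q):s^2\le q\le1\},\qquad \pi_\pm(s,q)=\Big(\pm\frac{s+2}{3},\ \frac{q+4s+4}{9}\Big).$$
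The maps $\pi_\pm$ are affine and injective. They send $\Omega$ into itself and preserve the parabola $q=s^2$, and $\pi_+$ fixes $(1,1)$. For $x\in\Omega$, the first coordinate of $\pi_a(x)$ is nonzero and has sign $a$.

Encode a half-tape $a_1\cdots a_h$, followed by blanks, as $\pi_{a_1}\circ\dots\circ\pi_{a_h}(1,1)$. This point lies on the parabola and is therefore extreme in $\Omega$. Encode a configuration by the unit vector $\mathbf e_\omega$ of its state $\omega$ and the codes of its two halves. Every configuration code is an extreme point of $\Sigma\times\Omega\times\Omega$, where $\Sigma$ is the simplex on the states.

*A polygon containing the codes.* By (O1), we can construct the relation
$$G=\{((s,q),(s',q'))\in[-1,1]^4:\ 9q'=q+4s+4,\ \ 3|s'|\le s+2\}.$$
It contains $(x,\pi_\pm(x))$ for all $x\in\Omega$. It relates points of $\Omega$ only to points of $\Omega$, because $q\ge s^2$ implies $q'\ge(s+2)^2/9\ge s'^2$.

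Square $G$ a total of $N+1$ times, fix the first point to $(1,1)$, and project onto the second. The result is a polygon $\Omega'\subseteq\Omega$. It contains the code of every half-tape that is blank beyond position $2^{N+1}$.

*One step.* Fix a state $\omega$, a symbol $a$ immediately left of the head, and a scanned symbol $b$. Suppose the machine then writes $b'$ and enters state $\omega'$. For $(x,x')\in\Omega'\times\Omega'$, define the *source* to be $(\mathbf e_\omega,\pi_a(x),\pi_b(x'))$. Define the *target* to be
$$(\mathbf e_{\omega'},\ \pi_{b'}(\pi_a(x)),\ x')\ \text{ for a right move},\qquad(\mathbf e_{\omega'},\ x,\ \pi_a(\pi_{b'}(x')))\ \text{ for a left move}.$$
By (O3) and (O2), we can construct the convex hull $R$ of all source–target pairs, over all $(\omega,a,b)$. It contains each of the first $2^N$ steps of the run.

Suppose $(\gamma,\gamma')\in R$ and $\gamma$ is the code of a configuration. Write $(\gamma,\gamma')$ as a convex combination of source–target pairs with positive coefficients. All sources lie in $\Sigma\times\Omega\times\Omega$, where $\gamma$ is extreme. Hence every source equals $\gamma$. The state and the two signs in $\gamma$ determine $(\omega,a,b)$, and injectivity of $\pi_a,\pi_b$ determines $(x,x')$. Thus every target is the code of the successor configuration, and so is $\gamma'$.

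*The whole run.* Square $R$ a total of $N$ times. Require the source to be the code of the initial configuration. This takes one fresh pair of coordinates and two equations with bounded coefficients per input symbol. Finally, require the accepting-state coordinate of the target to equal $1$. The resulting polytope is nonempty exactly when the machine accepts. The system has $O(N)$ tests. □

### E.3 PROOF OF PROPOSITION 4.4

*Proof.* We convert a cube system into a cone system. At first we ignore the classes and allow a variable to repeat within a test.

Introduce nonnegative variables $\lambda,\lambda'$, and two variables $p_i,n_i$ for each coordinate $v_i$. Begin with the addition tests $\lambda'=\lambda+\lambda$ and $\lambda'=p_i+n_i$. For each equation $\langle a,v\rangle=0$ of the cube system, continue with addition tests that define auxiliary variables
$$U_a=\sum_{a_i>0}a_ip_i+\sum_{a_i<0}|a_i|n_i,\qquad U'_a=\|a\|_1\lambda$$
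through their partial sums.

After these initial tests, the cone is the image of $\{(\lambda,\lambda v):\lambda\ge0,\ v\in Q_0\}$ under an injective linear map $\Theta$, with
$$p_i=\lambda(1+v_i),\qquad n_i=\lambda(1-v_i),\qquad U_a-U'_a=\lambda\langle a,v\rangle .$$
Now translate the cube tests in order. An equation becomes the addition test $U_a=U'_a$. A sign test becomes the splitting test $p_i\in\{0,2\lambda\}$. By induction, the cone after the $t$-th translated test is the image of the cone over $Q_t$, understood as $\{0\}$ when $Q_t=\emptyset$.

Let $\bar y$ be $\Theta(1,0)$, normalized. It lies in the final cone exactly when $0\in Q_T$, and it satisfies all addition tests. The inequality $p_i\le2\lambda$ holds at $\bar y$ and on every cone after the initial tests.

Finally, make one copy of each variable in each of the three classes. Prepend addition tests that equate the copies, and let each later test use copies from different classes. After renormalizing $\bar y$, all requirements of Definition 4.3 hold. □

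## F FROM CONE SYSTEMS TO SET FUNCTIONS

This section proves Proposition 4.5. Fix a cone system with $m$ variables and $T$ tests.

### F.1 CONSTRUCTION

**Ground set.** Let $b\ge3$ be least with $\binom{2b}{b}\ge\max(m,T)$. Put
$$V=C\sqcup X_1\sqcup X_2\sqcup X_3\sqcup X_4,\qquad X_p=X'_p\sqcup\{e_p\},\qquad|C|=|X'_p|=2b .$$
Thus $n=10b+4=O(\log(m+T))$. Choose distinct $b$-element sets, called *names*, as follows:

- $B_j\subseteq X'_p$ for each variable $j$ of class $p\in\{1,2,3\}$, for which we also write $e(j)=e_p$;
- $C_t\subseteq C$ for each test $t$;
- $D_t\subseteq X'_4$ for each splitting test $t$.

For a variable $j$ of class $p$ and a splitting test $t$, define
$$\alpha_j(A)=\mathbf 1[A\cap X_p\not\subseteq B_j],\qquad\beta_t(A)=\mathbf 1[A\cap X_4\not\subseteq D_t].$$
These are truncated modular functions. Distinct names are incomparable. So if $A\cap X_p=B_j$, adding $e_p$ raises $\alpha_j$ by one and leaves all the other functions $\alpha,\beta$ unchanged. The same holds for $\beta_t$ and $e_4$ when $A\cap X_4=D_t$.

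**Loads.** Put $\Gamma=2(T+1)$ and
$$\mu(A)=\sum_{v\in A\cap(X'_1\cup\dots\cup X'_4)}w_v+\sum_{p=1}^4w'_p\,\mathbf 1[A\cap X_p\ne\emptyset],$$
where the $8b+4$ weights are $\Gamma,2\Gamma,4\Gamma,\dots$ in any order. Put
$$\Lambda=\mu(V)+\Gamma,\qquad\kappa_t(A)=(b+1)\,t\,|A\cap C|+|A\cap C_t| .$$
Write splitting test $s$ as $y_{i(s)}\in\{0,2y_{j(s)}\}$. For $y\in\mathbb R_+^m$, define $\Phi_0^y=0$ and
$$\Phi_t^y=\|y\|_1(\mu+\Lambda\kappa_t)+\sum_jy_j\alpha_j+\sum_{s\le t,\ s\text{ splitting}}y_{j(s)}\beta_s\qquad(1\le t\le T).\tag{6}$$
The map $y\mapsto\Phi_t^y$ is additive. Each increment $\Phi_t^y-\Phi_{t-1}^y$ is a DSF, because the weights of $\kappa_t$ increase with $t$.

**Thresholds.** Let $A_t$ be the union of $C_t$, the names of the variables in test $t$, and, for a splitting test, $D_t$. A set is *local to $t$* if it is obtained from $A_t$ by adding some of the elements $e_p$ for which $X_p$ meets $A_t$. Put
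$$A_t^*=\begin{cases}A_t+e(k)&\text{for an addition test }y_k=\sum_{i\in J}y_i,\\ A_t+e(j)+e_4&\text{for a splitting test }y_i\in\{0,2y_j\},\end{cases}$$
and $\Delta_t^y(A)=\Phi_t^y(A)-\Phi_t^y(A_t^*)$. For $A$ local to $t$,
$$\Delta_t^y(A)=\begin{cases}\sum_{i\in J}y_i\mathbf 1[e(i)\in A]-y_k\mathbf 1[e(k)\notin A]&\text{(addition)},\\ y_i\mathbf 1[e(i)\in A]-y_j\mathbf 1[e(j)\notin A]-y_j\mathbf 1[e_4\notin A]&\text{(splitting)}.\end{cases}\tag{7}$$
For a splitting test $t$, call the two sets $A_t+e(i)+e(j)$ and $A_t+e(i)+e_4$ *exceptional*.

**The table.** Define $f=\Phi_T^{\bar y}-d$, where
$$d(A)=\begin{cases}\bar y_{i(t)}/2&\text{if $A$ is exceptional for test }t,\\ \max\big(0,\ \max_t\Delta_t^{\bar y}(A)\big)&\text{otherwise.}\end{cases}\tag{8}$$
All $2^n$ values can be computed in polynomial time.

**Lemma F.1** (Signs). *Fix $A\subseteq V$.*

1. *If $|A\cap C|\le b$ and $A\cap C\ne C_t$, then $\Delta_t^y(A)\le0$ for all $y\ge0$.*
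2. *If $A\cap C=C_t$ and $A$ is not exceptional, then $\Delta_t^y(A)$ is nonnegative for all $y\in S_t$ or nonpositive for all $y\in S_t$.*
3. *If $|A\cap C|>b$, there is $\theta>0$ such that $\Delta_T^y(A)\ge\theta\|y\|_1$ and $\Delta_t^y(A)\le\theta\|y\|_1$ for all $y\ge0$ and $t<T$.*

*Proof.* Put
$$\eta_t=(b+1)t(|A\cap C|-b)+|A\cap C_t|-b,\qquad\delta_t=\mu(A)-\mu(A_t)+\Lambda\eta_t .$$
The last two sums in (6) together lie between $0$ and $(T+1)\|y\|_1$. Also $\mu(A_t^*)=\mu(A_t)$. Hence
$$\big|\Delta_t^y(A)-\delta_t\|y\|_1\big|\le\tfrac12\Gamma\|y\|_1 .\tag{9}$$

In the first case $\eta_t\le-1$, so $\delta_t\le-\Gamma$, and (9) applies.

In the second case $\eta_t=0$. If $A$ is not local to $t$, the distinct weights of $\mu$ give $|\delta_t|\ge\Gamma$, and (9) fixes the sign. If $A$ is local, use (7). For an addition test, the value is nonnegative when $e(k)\in A$ and nonpositive otherwise. For a splitting test, it is nonpositive when $e(i)\notin A$. The two remaining non-exceptional values are $y_i-2y_j\le0$ and $y_i\ge0$.

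In the third case $1\le\eta_1<\dots<\eta_T$, and these are integers. Thus $\delta_T\ge\Gamma$ and $\delta_T\ge\delta_t+\Gamma$ for $t<T$. Take $\theta=\delta_T-\Gamma/2$. □

### F.2 FEASIBLE SYSTEMS GIVE DSFS

Suppose $\bar y\in K_T$. Unfolding the definition of $K_T$ gives a finite forest with levels $T,\dots,1$. A node $u$ at level $t$ carries a vector $y^u\in K_{t-1}\cap S_t$. For $t>1$, this vector is the sum of the vectors of its children. The vectors at each level sum to $\bar y$.

For $u$ at level $t$, define the DSF
$$g_u=\min\Big(\sum_{v\text{ child of }u}g_v+\Phi_t^{y^u}-\Phi_{t-1}^{y^u},\ \ \Phi_t^{y^u}(A_t^*)\Big).$$
By additivity of $\Phi_{t-1}$, the loss $d_u=\Phi_t^{y^u}-g_u$ satisfies
$$d_u=\max\Big(\sum_{v\text{ child of }u}d_v,\ \ \Delta_t^{y^u}\Big).$$
Let $d^*$ be the sum of the losses at level $T$. We show that $d^*=d$. It then follows that $f$ is the sum of the functions $g_u$ at level $T$, and hence a DSF.

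If $|A\cap C|>b$, Lemma F.1(3) and induction give $d_u(A)\le\theta\|y^u\|_1$ below level $T$. Therefore $d^*(A)=\Delta_T^{\bar y}(A)=d(A)$.

If $|A\cap C|\le b$ and $A\cap C$ is not a name, Lemma F.1(1) gives $d^*(A)=0=d(A)$.

If $A\cap C=C_t$, only level $t$ can create a loss, so
$$d^*(A)=\sum_{u\text{ at level }t}\big(\Delta_t^{y^u}(A)\big)_+ .$$
For non-exceptional $A$, Lemma F.1(2) shows that this equals $(\Delta_t^{\bar y}(A))_+=d(A)$. For exceptional $A$, each term is $(y_i^u-y_j^u)_+$. Since $y_i^u\in\{0,2y_j^u\}$, the term equals $y_i^u/2$, and the sum is $\bar y_i/2=d(A)$.

### F.3 A TREE FOR ANY REPRESENTATION

Call $X_1,\dots,X_4$ and the singletons of $C$ the *blocks* of $V$. For a set function $g$, put $g^+(A)=\sum_Xg(A\cap X)$, summed over all blocks $X$.

**Lemma F.2** (Block tree). *Let $g$ be a DSF with $g(X\cup Y)=g(X)+g(Y)$ for all distinct blocks $X,Y$. Then there is a finite rooted tree with a function $g_u\in\mathrm{MonSub}(V)$ at each node, and $g$ at the root, such that each leaf function depends on one block only and each internal node satisfies*
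$$g_u=\min\Big(\sum_{v\text{ child of }u}g_v,\ c_u\Big),\qquad g_u^+=\sum_{v\text{ child of }u}g_v^+$$
*for some $c_u\in[0,\infty]$.*

*Proof.* Induct using Lemma 2.2. A modular function is the sum of its restrictions to the blocks. If $g$ is a sum of DSFs, subadditivity forces each summand to satisfy the hypothesis. In both cases use $c_u=\infty$ at the root.

Let $g=\min(h,c)$. If $g(X)=c$ for some block $X$, the hypothesis gives $g(Y)=0$ for all other blocks. Then $g$ depends only on $X$ and can be a leaf. Otherwise $h=g$ on all subsets of blocks, so $h^+=g^+$. Moreover,
$$h(X)+h(Y)\ge h(X\cup Y)\ge g(X\cup Y)=h(X)+h(Y).$$
Apply the induction hypothesis to $h$, and add a root with capacity $c$. □

Identify each node with the set of leaves below it, so that $g_u^+$ is the sum of their functions. Let $\mathcal U(A)$ consist of the topmost internal nodes with $g_u(A)=c_u$. For every antichain $\mathcal U$ of internal nodes,
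$$g^+(A)-g(A)\ \ge\ \sum_{u\in\mathcal U}\big(g_u^+(A)-c_u\big),\qquad\text{with equality for }\mathcal U=\mathcal U(A).\tag{10}$$
Indeed, $g(A)$ is at most the total capacity of $\mathcal U$ plus the values of the leaves outside $\mathcal U$. Equality holds for $\mathcal U(A)$, because no truncation acts outside its subtrees.

Finally, the node functions are monotone. So if $A\subseteq A'$, every node of $\mathcal U(A)$ lies within a node of $\mathcal U(A')$.

### F.4 DSFS GIVE FEASIBLE SYSTEMS

Suppose $f$ is a DSF. A union of two blocks contains at most $2<b$ elements of $C$, so $d$ vanishes on its subsets by Lemma F.1(1). The function $\Phi_T^{\bar y}$ is a sum of functions of single blocks. Hence Lemma F.2 applies to $f$, and
$$f^+=\Phi_T^{\bar y},\qquad f^+-f=d .$$
By (10) applied to a single node,
$$d(A)=0\quad\Longrightarrow\quad f_u^+(A)\le c_u\ \text{ for every internal node }u.\tag{11}$$

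For a set $Z$ of leaves, a variable $j$, and a splitting test $t$, define
$$y_j(Z)=\sum_{\ell\in Z}\big(f_\ell(B_j+e(j))-f_\ell(B_j)\big),\qquad z_t(Z)=\sum_{\ell\in Z}\big(f_\ell(D_t+e_4)-f_\ell(D_t)\big).$$
These quantities are nonnegative and additive in $Z$. For the set of all leaves, $y(Z)=\bar y$. If a set meets the block of $j$ in $B_j$, adding $e(j)$ raises $f_u^+$ by $y_j(u)$. If it meets $X_4$ in $D_t$, adding $e_4$ raises $f_u^+$ by $z_t(u)$.

**Lemma F.3** (Addition tests). *For each addition test $s$, there is an antichain $\mathcal U_s$ with the following properties.*

1. *We have $y(u)\in S_s$ for each $u\in\mathcal U_s$, and also for each leaf $u$ outside $\mathcal U_s$.*
2. *We have $z_t(u)=0$ for each $u\in\mathcal U_s$ and each splitting test $t>s$.*

*Proof.* Let the test be $y_k=\sum_{i\in J}y_i$. Put $E=\{e(i):i\in J\}$, $\hat A=(A_s\cup E)+e(k)$, and $\mathcal U_s=\mathcal U(\hat A)$. By Lemma F.1(1), $d=(\Delta_s^{\bar y})_+$ on all sets that meet $C$ in $C_s$. Since $\bar y$ satisfies the test, (7) gives
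$$d(A_s\cup E)=d(A_s+e(k))=0,\qquad d(\hat A)=\bar y_k=\sum_{i\in J}\bar y_i .$$
By (11), each $u\in\mathcal U_s$ satisfies
$$f_u^+(\hat A)-c_u\le\min\Big(y_k(u),\ \sum_{i\in J}y_i(u)\Big).$$
By (10), the left sides sum to $\bar y_k$. This is also the total of either argument of the minimum over all leaves. Hence the two arguments agree at each $u\in\mathcal U_s$, and both vanish on the leaves outside $\mathcal U_s$. This proves the first property.

For a splitting test $t>s$, put $A'=\hat A\cup D_t$. The function $\beta_t$ does not occur in $\Phi_s^{\bar y}$, so $d(A'+e_4)=d(A')$. Applying (10) at $A'+e_4$ with the antichain $\mathcal U(A')$ gives
$$d(A'+e_4)\ge d(A')+\sum_{u\in\mathcal U(A')}z_t(u).$$
Thus $z_t$ vanishes on the nodes of $\mathcal U(A')$. Since $\hat A\subseteq A'$, it vanishes on those of $\mathcal U_s$. □

Let $\Pi_t$ be the following partition of the leaves. Its parts are the maximal leaf sets of nodes in the antichains $\mathcal U_s$, over addition tests $s\le t$, together with the remaining leaves as singletons. Each part of $\Pi_t$ is a union of parts of $\Pi_{t-1}$.

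**Lemma F.4** (Invariant). *For $0\le t\le T$, every part $Z$ of $\Pi_t$ has $y(Z)\in K_t$.*

*Proof.* For $t=0$, this is nonnegativity. Assume the claim for $t-1$.

Suppose $t$ is an addition test, and let $Z$ be a part of $\Pi_t$. It is a union of parts of $\Pi_{t-1}$, so $y(Z)\in K_{t-1}$. It is also a disjoint union of nodes of $\mathcal U_t$ and leaves outside $\mathcal U_t$. Since the test is linear, Lemma F.3(1) gives $y(Z)\in S_t$. Hence $y(Z)\in K_t$.

Suppose $t$ is the splitting test $y_i\in\{0,2y_j\}$. Then $\Pi_t=\Pi_{t-1}$. Put $\hat A=A_t+e(i)+e_4$. From (7), (8), Lemma F.1(1), and $\bar y_i\le2\bar y_j$, we obtain
$$d(A_t+e(i))=0,\qquad d(A_t^*)=0,\qquad d(\hat A)=\bar y_i/2 .$$
Let $\mathcal N$ consist of the nodes $u\in\mathcal U(\hat A)$ with $f_u^+(\hat A)>c_u$. The other nodes of $\mathcal U(\hat A)$ contribute zero to (10), because $f_u^+\ge f_u$.

Fix $u\in\mathcal N$. By (11), $f_u^+(A_t+e(i))\le c_u$, so $z_t(u)>0$. By Lemma F.3(2), $u$ is not contained in a node of any $\mathcal U_s$ with $s<t$. Leaf sets of nodes are nested or disjoint, so $u$ is a union of parts of $\Pi_{t-1}$. In particular $y(u)\in K_{t-1}$, which gives $y_i(u)\le2y_j(u)$. Using (11) at $A_t^*$, we get
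$$f_u^+(\hat A)-c_u\ \le\ f_u^+(\hat A)-f_u^+(A_t^*)\ =\ y_i(u)-y_j(u)\ \le\ y_i(u)/2 .$$
Summed over $\mathcal N$, the left side equals $\bar y_i/2$, and the right side is at most $\bar y_i/2$. Therefore $y_i(u)=2y_j(u)$ for every $u\in\mathcal N$, and $y_i$ vanishes on the leaves outside $\mathcal N$.

Every part $Z$ of $\Pi_{t-1}$ is either disjoint from all nodes of $\mathcal N$ or contained in one of them. In the first case $y_i(Z)=0$. In the second case, all parts within that node satisfy $y_i\le2y_j$ and their sum satisfies equality, so $y_i(Z)=2y_j(Z)$. In both cases $y(Z)\in K_{t-1}\cap S_t\subseteq K_t$. □

Summing Lemma F.4 over the parts of $\Pi_T$ gives $\bar y\in K_T$. Together with Section F.2, this proves Proposition 4.5. □
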